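# The Memory Cost of In-Context Change-Point Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that predicts across a regime change must carry its uncertainty about the change point from one token to the next. Dudley, Bi, Liu and Oymak construct transformers that approximate the Bayesian predictor on every bounded prompt, with a size that grows with the number $R$ of candidate change points. We ask how many bits of the prompt *any* causal model must retain to meet this guarantee. Consider $N$ observations in a fixed dimension $d\ge3$, with candidates in the middle third of the prompt. The answer is $R$ bits, up to logarithms, until $R$ reaches $N^{1-d^{-\Theta(d)}}$. Conversely, $N^{1-d^{-\Theta(d)}}$ bits suffice even with no side information. When the covariates cycle through a basis, we find the exact exponent in every dimension: $R$ evenly spaced candidates spanning the prompt cost $\min\{R,N^{1-2^{-d}}\}$ bits, up to logarithms.

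## 1 Introduction

Forecasters and controllers often work with data whose law changes at an unobserved moment. The Bayesian response is to keep one hypothesis for each possible change point and average their predictions. This list grows with the stream. A hypothesis that is negligible now can dominate later, so it is unclear what can safely be forgotten.

Dudley, Bi, Liu and Oymak [1] bring this problem to in-context learning. Side information restricts the change point to $R$ candidates, and their transformer approximates Bayesian model averaging (BMA) with $O(R)$ heads. They interpret this as a tradeoff between information and complexity. Their result is a construction, so it leaves open whether any resource has to grow with $R$.

We study memory, a resource shared by all causal architectures. It is the state of a recurrent network, the key-value cache of a transformer, or the hypothesis list of a filter.

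**Contributions.**

1. **A lower bound for every architecture.** Memory must grow linearly with the number of candidates over almost the whole range of $R$.
2. **Sublinear memory without side information.** A reweighted sublinear set of hypotheses reproduces BMA on all bounded prompts. In both bounds the exponent falls short of $1$ by $d^{-\Theta(d)}$.
3. **An exact exponent.** For cyclic covariates, which give the Gaussian change-in-mean model, the exponent is $1-2^{-d}$. Here knowing an interval can save polynomially more memory than knowing a calendar with equally many dates.

**Related work.** Exact Bayesian filters keep every hypothesis [2]. Practical ones prune or merge down to a fixed budget [3, 4]. For likelihood-ratio detection, convex-hull pruning keeps $O(\log^dN)$ candidates in expectation on i.i.d. data [5]. We know of no earlier polynomial lower bound, or sublinear upper bound, on the memory needed for the uniform guarantee of [1]. Known lower bounds for recurrent models concern tasks such as copying and content addressing [6, 7]. Bounds for streaming attention [8] allow arbitrary keys in high dimension, whereas our hypotheses have coefficients along a curve in fixed dimension. Classical convex approximation [9] represents an $N$-Lipschitz convex function of $d$ variables to constant error with $O(N^{d/2})$ affine pieces. That explains the exponent $1/2$ for $d=1$, but saves nothing for $d\ge2$.

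Several of our tools are borrowed. Taylor moment matching and reductions from INDEX are standard and appear in [8]. Our central points adapt the Macbeath-region method [10]. The combination of smooth parametrization and determinants follows [11]. Our lattice construction uses Behrend's convexity idea [12], in the tangent-plane form also used for induced matchings [13].

## 2 Bayesian Change-Point Adaptation Needs Nearly Linear Memory

This section states the results and sketches the arguments. Appendix A contains the proofs.

### 2.1 Problem Setup

As in [1], $y_i=\langle w_1,x_i\rangle+\varepsilon_i$ up to the change point $n_1^*$, and $y_i=\langle w_2,x_i\rangle+\varepsilon_i$ afterward. We take the weights $w_1,w_2\in\mathbb R^d$ and the noise to be independent standard Gaussians. A prompt is *bounded* if $\|x_i\|\le1$ and $|y_i|\le1$ for $i\le N$. Side information is a set $\mathcal K\subseteq\{1,\dots,N-1\}$ of $R$ candidates. After $t$ observations, the prior is uniform on the candidates $k\le t$.

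Let $A_{k,t}=\sum_{k<i\le t}x_ix_i^\top$ and $b_{k,t}=\sum_{k<i\le t}x_iy_i$. The evidence of this segment is
$$Z_{k,t}=\mathbb E_w\exp\Big(-\tfrac12\sum_{k<i\le t}(y_i-\langle w,x_i\rangle)^2\Big),\qquad w\sim\mathcal N(0,I).$$
It satisfies
$$2\log Z_{k,t}=b_{k,t}^\top(I+A_{k,t})^{-1}b_{k,t}-\log\det(I+A_{k,t})-\sum_{k<i\le t}y_i^2.\tag{1}$$
For $\min\mathcal K\le t<N$, the BMA prediction is
$$\hat y_{t+1}=\sum_{k\in\mathcal K,\ k\le t}\alpha_k\,x_{t+1}^\top(I+A_{k,t})^{-1}b_{k,t},\qquad \alpha_k\propto Z_{0,k}Z_{k,t}.\tag{2}$$
These are the posterior weights defined in [1]. The factor $Z_{0,k}$ is left out of the explicit formula there, but it depends on $k$ and must be kept. Every hypothesis predicts a value of size at most $\sqrt N$.

An *$S$-bit predictor* updates a state in $\{0,1\}^S$ after each observation, and predicts from that state and the next covariate. Its rules may depend arbitrarily on $t$, $N$, $\mathcal K$ and a random seed. Let $\mathrm{Mem}_\epsilon(\mathcal K)$ be the least $S$ that achieves error at most $\epsilon$ in (2), with probability at least $2/3$, for each bounded prompt and each time. Define $\mathrm{Mem}^{\rm cyc}_\epsilon(\mathcal K)$ in the same way for prompts whose covariates are $e_1,\dots,e_d,e_1,\dots,e_d,\dots$.

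Throughout, $d$ and an accuracy exponent $a>0$ are fixed and $N$ is large. Constants may depend on $d$ and $a$. Tildes hide powers of $\log N$.

### 2.2 Main Results

Put
$$\underline\delta_d=(d+2)^{-4(d+1)},\qquad \overline\delta_d=\prod_{i=0}^{d-3}\min\Big\{\frac12,\frac{10}{i+16}\Big\}.$$
Thus $\underline\delta_d=d^{-(4+o(1))d}$ and $\overline\delta_d=d^{-(1+o(1))d}$.

**Theorem 1 (Memory of Change-Point BMA).** *Let $N^{-a}\le\epsilon\le\sqrt N/40$. If $\mathcal K$ has $R$ elements, of which $R'$ lie in $[N/3,2N/3]$, then*
$$c\min\{R',(N/\log N)^{1-\overline\delta_d}\}-1\ \le\ \mathrm{Mem}_\epsilon(\mathcal K)\ \le\ \tilde O\big(\min\{R,N^{1-\underline\delta_d}\}\big).$$
*A deterministic predictor attains the upper bound.*

*Proof sketch.* The log-likelihood of each hypothesis is quadratic in $w$, hence affine on a lifted surface. Cut the hypotheses into consecutive blocks. If the points where a block is competitive have a large convex hull, its hypotheses fall into a few classes shared by all such blocks. Otherwise these points lie near a surface of lower dimension, and we recurse. Each step costs a factor $\mathrm{poly}(d)$ in the exponent, and there are $d+1$ steps.

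For the lower bound, we build a slowly varying sequence of quadratics, each vanishing at a point where all the others are at least $1$. The prompt stores one bit in each quadratic. A continuation selects one of them, and its bit decides whether the posterior favors an early or a late change. ∎

**Theorem 2 (Cyclic Covariates).** *There is $\epsilon_d>0$ such that the following holds for $N^{-a}\le\epsilon\le\epsilon_d$. If $\mathcal K$ has $R$ elements among $W$ consecutive times, then*
$$\mathrm{Mem}^{\rm cyc}_\epsilon(\mathcal K)\le\tilde O\big(\min\{R,W^{1-2^{-d}}\}\big).$$
*If $\mathcal K$ consists of all positive multiples of an integer $p$ below $N$, then*
$$\mathrm{Mem}^{\rm cyc}_\epsilon(\mathcal K)\ge c\min\{R,(N/\log N)^{1-2^{-d}}\}-1.$$

*Proof sketch.* The lifted surface is now a paraboloid, which we slice at the scales $W,W^{1/2},W^{1/4},\dots$. The hard prompt uses the same scales. One coordinate separates about $N^{1/2}$ blocks, the next separates $N^{1/4}$ sub-blocks in each, and so on. ∎

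**Remark (Covariates matter).** With no side information, cyclic covariates cost $\tilde\Theta(N^{1-2^{-d}})$ bits. For $d\ge15$ we have $\overline\delta_d<2^{-d}$, so arbitrary covariates cost polynomially more.

**Corollary 3 (Value of Side Information).** *Suppose the positional encoding reveals a $B$-bit function of $n_1^*$, where $2^B\le N/\log N$. Measure its cost by the memory needed for its worst message, with $\epsilon$ as in the corresponding theorem.*

1. *For arbitrary covariates and $2^B\ge N^{\overline\delta_d}$, the optimal cost is $\tilde\Theta(N2^{-B})$.*
2. *For cyclic covariates, revealing the phase $n_1^*\bmod 2^B$ costs $\tilde\Theta(\min\{N2^{-B},N^{1-2^{-d}}\})$. Revealing one of $2^B$ equal intervals costs $\tilde O((N2^{-B})^{1-2^{-d}})$.*

In the first case each additional bit halves the memory, up to logarithms. In the second, the first $2^{-d}\log_2N$ bits of phase save at most logarithmic factors.

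## 3 Discussion

The linear dependence on the number of candidates suggested by [1] is a necessary cost in memory. It holds until the candidate set is nearly as large as the prompt, and it fails before the two are equal.

**Limitations.** For arbitrary covariates we determine the deficit in the exponent only as $d^{-\Theta(d)}$. The upper bounds control space and make no claim about running time. Like the theorem of [1], our results concern all bounded prompts, and our hard prompts are not typical draws from the prior. We do not bound the heads or width of a transformer that keeps its entire cache.

**Broader implications.** The lower bounds apply to finite-precision state-space models, gated linear attention, compressed caches, and filters that prune or merge hypotheses. With a fixed budget and no side information, none of them can track BMA on every bounded prompt, even for $d=1$. Guarantees for such methods need assumptions on the data or a weaker goal, such as low regret.

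## Appendix A: Full Proofs

### A.1 Notation and Tools

Symbols introduced after this subsection are local to their proofs.

Call a set *tame* if it is semialgebraic, and its diameter and the number and degrees of its defining polynomials are bounded by constants. By quantifier elimination, intersections, boundaries and images under maps with tame graphs are tame. Such images do not increase dimension. The boundary of a tame subset of $\mathbb R^r$ has dimension below $r$, and a tame set of dimension zero has $O(1)$ points.

We use four published results.

- **INDEX [14].** If Alice holds $M$ bits and Bob must recover one of his choice with probability $2/3$, her one-way message needs $\Omega(M)$ bits, even with shared randomness.
- **John's theorem.** A convex body $E$ of dimension at most $D$ satisfies $z+\mathcal B\subseteq E\subseteq z+D\mathcal B$ for some point $z$ and centered ellipsoid $\mathcal B$.
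- **Yomdin–Gromov parametrization (see [15]).** For fixed $q$, a tame set of dimension at most $r$ is the union of the images of $O(1)$ maps on $(0,1)^r$. These maps have tame graphs and bounded derivatives of orders $1,\dots,q$.
- **Wronskian criterion [16].** If polynomials $h_0,\dots,h_e$ in several variables are linearly independent, then $\det(\partial^{\alpha_i}h_j)\not\equiv0$ for some multi-indices with $|\alpha_i|\le i$.

**Tiles.** Consider a sequence of at most $N$ affine functions $f_k$ on $\mathbb R^D$, with $D$ constant. Its *variation* is $\sum_k\|\nabla f_{k+1}-\nabla f_k\|$. The *gap* $\phi_k=\max_jf_j-f_k$ is convex and nonnegative. If the variation is at most $n$, all gaps and all differences $f_j-f_k$ are $n$-Lipschitz.

A pair $(k,u)$ is *active* if $\phi_k(u)\le1$. A *tile* is a product $S\times Y$ of indices and points such that $|f_j-f_k|\le1$ on $Y$ for all $j,k\in S$. For bounded $X$, let $\tau(X,n)$ be the least number of pairwise disjoint tiles that suffices, for every sequence of variation at most $n$, to cover the active pairs with $u\in X$.

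Such a sequence splits greedily into at most $1+n/\rho$ consecutive *$\rho$-blocks*, each of variation at most $\rho$. An active pair remains active when only its block is considered.

**Lemma 4.** *Let $K\ge1$ be a constant.*

(a) *The quantity $\tau$ is monotone and subadditive in $X$, and equals $1$ for a point.*

(b) *If every point of $X'$ is within $K/n$ of a point of $X$, then $\tau(X',n)=O(\tau(X,n))$.*

(c) *Let $Q$ be compact and convex, and put $E_k=\{u\in Q:\phi_k(u)\le2\}$. Call $u\in E_k$ central if $u-(E_k-u)/K\subseteq E_k$. Suppose each $k\in S$ has a central point $u_k$, and $\phi_j(u_k)\le K$ for all $j,k\in S$. Then $O(1)$ disjoint tiles inside $S\times Q$ cover its active pairs.*

*Proof.* Part (a) follows by restricting tiles to disjoint pieces of $X$.

A product on which all differences $f_j-f_k$ are $O(1)$ splits into $O(1)$ tiles. Indeed, these differences lie in a bounded ball of the seminorm $\sup_Y|\cdot|$ on a space of dimension $D+1$.

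For (b), tile the functions $f_k/(K+1)$ on $X$. Pull the tiles back along a map $X'\to X$ that moves points by at most $K/n$, and split them.

For (c), the affine function $h=\phi_j-\phi_k$ is at least $-2$ on $E_k$ and at most $K$ at $u_k$. For $u\in E_k$,
$$h(u)=(K+1)h(u_k)-Kh\big(u_k-(u-u_k)/K\big)\le K^2+3K.$$
So all differences are $O(1)$ on $S\times\bigcup_{k\in S}E_k$, and we split this product. ∎

**Lemma 5 (Reweighting).** *Let the $f_k$ have variation at most $n$, let $\nu_k\ge0$, and let $A\geq1$ be a constant. There are $\theta_k\ge0$, of which $O(\tau(X,n)\log^DN)$ are nonzero, such that $\sum\theta_k\nu_k=\sum\nu_k$ and*
$$\Big|\sum_k(\theta_k-1)e^{f_k}\Big|\le N^{-A}\sum_ke^{f_k}\quad\text{on }X.$$

*Proof.* Put $L=(A+2)\log N$ and tile the functions $f_k/L$. Let $P$ be a Taylor polynomial of $\exp$ of degree $O(L)$, with error at most $e^{-L}$ on $[-L,L]$. For each tile $S\times Y$, fix $k_S\in S$ and impose the polynomial identity
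$$\sum_{k\in S}(\theta_k-1)P(f_k-f_{k_S})\equiv0.$$
This is $O(L^D)$ linear equations. Also impose $\sum(\theta_k-1)=\sum(\theta_k-1)\nu_k=0$. The system has the solution $\theta\equiv1$. By Carathéodory's theorem, it has a nonnegative solution whose support is no larger than the number of equations.

Fix $u\in X$. Each pair $(k,u)$ either lies in exactly one tile, or lies in none and is inactive. The polynomial parts cancel within each tile. What remains of index $k$ is at most $(\theta_k+1)e^{-L}\max_je^{f_j(u)}$ in size, and $\sum(\theta_k+1)\le2N$. ∎

### A.2 Proof of Theorem 1: Upper Bound

**Proposition 6.** *If $X\subset\mathbb R^D$ is tame of dimension at most $r$ and $n\ge1$, then $\tau(X,n)=O(n^{1-\beta_r}\log N)$, where $\beta_r=(2D)^{-2r}$.*

*Proof.* Lemma 4 handles $r=0$ and bounded $n$. We induct on $r$. Put $\rho=n^{1/(3D^2)}$ and fix a small constant $\eta>0$.

**Step 1: Polynomial patches.** Parametrize $X$ with $q\ge1/\eta$ bounded derivatives. Cut each domain into cubes of side about $n^{-\eta}$ and take Taylor polynomials. Then $X$ lies within $O(1/n)$ of $O(n^{r\eta})$ sets $\psi([0,1]^r)$, where each $\psi$ is an $O(1)$-Lipschitz polynomial map of bounded degree. By Lemma 4 it suffices to treat one nonconstant $\psi$. Let $e\le D$ be the dimension of the affine hull of its image. Volumes below are taken in this hull.

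**Step 2: Pieces of uniform shape.** We cover $[0,1]^r$ by $O(n^{r\eta}\log n)$ tame sets $U$ such that every axis-parallel cube $B\subseteq U$ of side $1/\rho$ satisfies
$$\operatorname{vol}\operatorname{conv}\psi(B)\ \ge\ c\rho^{-D^2}\operatorname{vol}\operatorname{conv}\psi(U)\ >\ 0.\tag{3}$$

For a map $\Theta$ into $\mathbb R^e$, define
$$\mathcal W_\Theta=\max_{1\le|\alpha_i|\le e}\big|\det(\partial^{\alpha_1}\Theta,\dots,\partial^{\alpha_e}\Theta)\big|.$$
For polynomial maps of bounded degree,
$$\operatorname{vol}\operatorname{conv}\Theta([0,1]^r)\asymp\sup_{[0,1]^r}\mathcal W_\Theta.\tag{4}$$
To see this, note that both sides vanish if the image lies in a hyperplane, and both scale by $|\det|$ under affine maps of $\mathbb R^e$. We may therefore assume that the components have no constant term and have orthonormal coefficient vectors. These maps form a compact family on which both sides are continuous and positive. Positivity on the right is the Wronskian criterion applied to $1,\Theta_1,\dots,\Theta_e$.

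Inequality (3) is affine invariant, so in this step we normalize $\psi$ in the same way. One determinant in $\mathcal W_\psi$ is then a polynomial of bounded degree with supremum $\Omega(1)$. Its supremum on any subcube of side $1/\rho$ is at least $n^{-O(1)}$. For a large constant $K$, the set $\{\mathcal W_\psi\le n^{-K}\}$ thus contains no such cube, and we take it as one piece.

The remainder is covered by $O(\log n)$ tame sets $\{\omega<\mathcal W_\psi\le2\omega\}$ with $n^{-K}\le\omega=O(1)$. Parametrize each by maps $\chi$ with $q>\max\{e,K/\eta\}$ bounded derivatives. Cut their domains into cubes of side about $n^{-\eta}$, and take the images of these cubes as the other pieces $U$.

Fix such a piece, and let $\Theta$ be $\psi\circ\chi$ with its small cube rescaled to unit size. By the chain rule, derivatives of $\Theta$ of orders $1,\dots,e$ are bounded linear combinations of those of $\psi$. Hence $\mathcal W_\Theta=O(\omega)$. The derivatives of order $q$ are $O(n^{-K})=O(\omega)$. So $\Theta$ is within $O(\omega)$ in $C^e$ of its Taylor polynomial $\Theta'$ of degree $q-1$, and $\mathcal W_{\Theta'}=O(\omega)$.

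By (4), the convex hull of the image of $\Theta'$ has volume $O(\omega)$. This hull is bounded, so its $O(\omega)$-neighborhood also has volume $O(\omega)$. Hence $\operatorname{vol}\operatorname{conv}\psi(U)=O(\omega)$. On the other hand, applying (4) to $\psi$ on a rescaled cube $B\subseteq U$ gives $\operatorname{vol}\operatorname{conv}\psi(B)=\Omega(\rho^{-e^2}\omega)$. This proves (3).

**Step 3: Thick and thin blocks.** Fix a piece $U$, and let $Q$ be the closed convex hull of $\psi(U)$. Ignore indices with no active point in $\psi(U)$. For a $\rho$-block $I$, let $P_I$ be the closed convex hull of the points of $\psi(U)$ that are active for some $k\in I$. Call $I$ *thick* if $\operatorname{vol}P_I>c'\rho^{-D^2}\operatorname{vol}Q$, where $c'=c/(2D^D)$. Otherwise call it *thin*.

Suppose $(j,u)$ and $(k,u')$ are active, with $j,k\in I$ and $u,u'\in\psi(U)$. Then
$$\phi_k(u)\le1+(f_j-f_k)(u)\le2+\rho\|u-u'\|.$$
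Thus $\phi_k\le C\rho$ on $P_I$, and convexity gives $E_k\supseteq u'+(P_I-u')/(C\rho)$.

If $I$ is thick, $E_k$ therefore occupies a fraction $\Omega(\rho^{-D^2-D})$ of $Q$. So does its John ellipsoid shrunk by one half, all of whose points are central with $K=2D+1$. By a union bound, some $O(\rho^{D^2+D}\log N)$ points meet these ellipsoids for all indices in all thick blocks. Assign each index to one such point. Lemma 4(c) then covers the thick blocks with $O(n^{2/3}\log N)$ tiles.

If $I$ is thin, enclose $P_I$ in a possibly degenerate ellipsoid $\mathcal E$ of volume at most $D^D\operatorname{vol}P_I$. By (3), the tame set $V=U\cap\psi^{-1}(\mathcal E)$ contains no cube of side $1/\rho$. Every point of $V$ is therefore within $O(1/\rho)$ of $\partial V$. The block's active points lie within $O(1/\rho)$ of $\psi(\partial V)$, which is tame of dimension below $r$. By induction and Lemma 4(b), the block needs $O(\rho^{1-\beta_{r-1}}\log N)$ tiles.

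Summing over blocks, pieces and patches gives
$$\tau(X,n)=O\Big(n^{2r\eta}\log n\,\big(n^{2/3}+n^{1-\beta_{r-1}/(3D^2)}\big)\log N\Big).$$
Since $\beta_r=\beta_{r-1}/(4D^2)$, a small enough $\eta$ completes the induction. ∎

**The predictor.** By (1), the prediction (2) is $N^{O(1)}$-Lipschitz in the data. We may therefore round observations toward zero to $O(\log N)$ bits. Each Gram matrix
$$G_k=\sum_{k<i\le t}(x_i,y_i)(x_i,y_i)^\top$$
then takes $O(\log N)$ bits. Storing $G_0$ and all $G_k$ with $k\in\mathcal K$ gives the bound $\tilde O(R)$.

For the other bound, put $v=(w,-1)$ and $g_t(w)=\sum_{k\in\mathcal K,\,k\le t}Z_{0,k}e^{-v^\top G_kv/2}$. Then
$$\hat y_{t+1}=\frac{x_{t+1}^\top\mathbb E[wg_t]}{\mathbb E[g_t]},\qquad g_t=g_{t-1}e^{-(y_t-\langle w,x_t\rangle)^2/2}+\mathbf 1_{t\in\mathcal K}Z_{0,t}.\tag{5}$$
We store $G_0$ and a list of pairs $(\nu_k,G_k)$ with $\sum\nu_k\le N$. The list represents $\tilde g_t=\sum\nu_ke^{-v^\top G_kv/2}$. After each observation we update it by (5) and compress it as follows, where $A$ is a large constant.

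**Compression.** The matrices $G_k$ decrease with $k$ in the semidefinite order. Divide the list into $O(\log N)$ groups according to $\lfloor\log_2\det(G_k+I/N)\rfloor$. Let $G^*$ be the largest matrix $G_k+I/N$ in a group. Then $G^*/2\preceq G_k+I/N\preceq G^*$ throughout the group.

Put $n=(4A+10)N$ and consider $\|v\|\le N$. If $v^\top G^*v>n$, every exponential in the group is at most $e^{-(A+2)N}$. Otherwise $v=\sqrt n\,G^{*-1/2}u$ with $\|u\|\le1$, and the terms are $e^{f_k}$ with
$$f_k=\log\nu_k-\tfrac n2\big\langle G^{*-1/2}G_kG^{*-1/2},\,uu^\top\big\rangle.$$
These are affine functions on the tame set $\{uu^\top:\|u\|\le1\}$, for which $r=d+1$ and $2D=(d+1)(d+2)$. Their variation is $O(N)$, because the Frobenius norm of a positive semidefinite increment is at most its trace.

Apply Lemma 5 to each group and replace $\nu_k$ by $\theta_k\nu_k$. The total weight is unchanged, and by Proposition 6 only $\tilde O(N^{1-\underline\delta_d})$ terms remain. Round each weight down to a power of $1+N^{-A}$, and delete weights below $e^{-AN}$. Each term now takes $O(\log N)$ bits.

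**Error accounting.** On $\|v\|\le N$, one compression causes relative error $O(N^{-A})$ and additive error $O(Ne^{-AN})$. The update in (5) increases neither. Hence at all times
$$|\tilde g_t-g_t|\le O(N^{1-A})g_t+O(N^2e^{-AN})$$
on this region. Outside it, both functions are at most $N$, and the Gaussian mass and first moment are $e^{-\Omega(N^2)}$. Jensen's inequality gives $\mathbb E[g_t]\ge e^{-N}$. Using $\tilde g_t$ in (5) therefore changes the prediction by $O(N^{2-A})$, which is below $N^{-a}/2$ for large $A$. ∎

### A.3 Proof of Theorem 1: Lower Bound

The bound is trivial for $d\le2$ or bounded $R'$, so we exclude these cases. Put $a_r=\prod_{i=0}^{r-1}\max\{2,(i+16)/10\}$, so that $\overline\delta_d=1/a_{d-2}$. The norm of a polynomial is the norm of its coefficient vector.

**Lemma 7.** *Fix $r\ge0$. For every integer $s\ge1$ there are nonnegative polynomials $\Phi_1,\dots,\Phi_M$ of degree at most two on $\mathbb R^r$, and points $u_1,\dots,u_M$ of norm $O(1)$, such that:*

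1. *$\Phi_j(u_j)=0$, and $\Phi_i(u_j)\ge1$ for $i\ne j$;*
2. *$m:=sM\asymp s^{a_r}$, and $\sum_j\|\Phi_j-\Phi_{j-1}\|=O(m)$, where $\Phi_0=0$;*
3. *all $u_j$ lie in $P^{-1}\mathbb Z^r$ for some integer $P=O(\sqrt m)$.*

*Proof.* For $r=0$, take $M=P=1$ and $\Phi_1=0$.

To pass from $r$ to $r+1$, put $q=1$ if $r\le4$ and $q=\lceil m^{1/10}\rceil$ otherwise. Since $q^5P=O(m)$, there is a multiple $H$ of $qP$ with $H\asymp m/q^4$. Put $K=(r+1)q^2$. For $\theta\in\{0,\dots,q-1\}^r$, integers $0\le h<H$ and $j\le M$, define
$$L_{\theta,h}(u,z)=2K\big(Hz-P\langle\theta,u\rangle-h\big)+\|\theta\|^2,$$
$$\Phi_{\theta,h,j}(u,z)=\Phi_j\Big(u-\frac{\theta}{KP}\Big)+L_{\theta,h}(u,z)^2.$$
The associated point has $u=u_j+\theta/(KP)$, with $z$ determined by $L_{\theta,h}=0$. It is bounded because $H\ge qP$, and it lies in $(2KH)^{-1}\mathbb Z^{r+1}$.

At the point associated with $(\theta',h',j')$,
$$L_{\theta,h}=2K\big(h'-h-\langle\theta-\theta',Pu_{j'}\rangle\big)+\|\theta-\theta'\|^2.$$
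The bracket is an integer, and $\|\theta-\theta'\|^2<K$. So this is a nonzero integer unless $(\theta,h)=(\theta',h')$. In that case the first summand of $\Phi_{\theta,h,j}$ separates $j$ from $j'$. This proves property 1.

The new value of $m$ is $m'=q^rHm\asymp q^{r-4}m^2\asymp s^{a_{r+1}}$. Property 3 holds because $2KH=O(m)=O(\sqrt{m'})$.

Order the triples lexicographically. Each of the $q^rH$ passes through $j$ contributes variation $O(m)$, including the return to the start. Since $\|L_{\theta,h}\|=O(KH)$, incrementing $h$ costs $O(K^2H)=O(m)$. Each change of $\theta$ costs $O(K^2H^2)=O(Hm)$. The total is $O(m')$. ∎

**Step 1: Encoding bits in matrices.** Apply Lemma 7 with $r=d-2$. Write each $\Phi_j$ as a quadratic form in $(u,1)$, and let $v_j\in\mathbb R^{d-1}$ be the unit vector along $(u_j,1)$. After multiplying the forms by a constant, $v_j^\top\Phi_iv_j\ge2$ for $i\ne j$.

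Alice holds $\sigma\in\{\pm1\}^M$. Put $\Psi_0=0$ and $\Psi_j=\Phi_j-\sigma_jI$, so that
$$v_l^\top\Psi_lv_l=-\sigma_l,\qquad v_l^\top\Psi_jv_l\ge1\quad(1\le j\le M,\ j\ne l).\tag{6}$$
Let $\ell_j=\sum_{i\le j}\|\Psi_i-\Psi_{i-1}\|_{\rm op}$ and $n=N/(300\log N)$. By choosing $s$ and keeping an initial segment of the sequence, we can arrange that $\ell_M\le n$ for all $\sigma$, with
$$M\asymp\min\{R',n^{1-\overline\delta_d}\}.$$
We take $M$ small enough that there are candidates $k_0<\dots<k_{M+1}$ in $[N/3,2N/3]$ with gaps at least $3d+5$.

Put $h(\gamma)=\gamma/(1+\gamma)$. For $1\le j\le M$, define
$$\vartheta_j=\frac12+\frac{\ell_j}{4n},\qquad \Gamma_j=\vartheta_jI-\frac{\Psi_j}{4n},\qquad o_j=\frac7{10}-h(\vartheta_j).$$
Set $(\Gamma_0,o_0)=(I/4,1/2)$ and $(\Gamma_{M+1},o_{M+1})=(I,1/10)$. The $\Gamma_j$ are nondecreasing in the semidefinite order, and the $o_j$ are nonincreasing.

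**Step 2: The prompt.** Let $T=\lfloor N/4\rfloor$, and identify $\mathbb R^{d-1}$ with $e_d^\perp$. Alice begins with $T$ copies of the observation $(T^{-1/2}e_d,1)$. In each interval $(k_{j-1},k_j]$ she supplies, with label zero:

- first, multiples of $e_d$ whose squared norms sum to $1/o_j-1/o_{j-1}\le8$;
- then, vectors in $\mathbb R^{d-1}$ whose outer products sum to $\Gamma_{j-1}^{-1}-\Gamma_j^{-1}\preceq3I$.

At most $3d+5$ vectors of norm at most one suffice. All her other observations are $(0,0)$. At time $k_{M+1}$ she sends the predictor's state to Bob. To learn $\sigma_l$, he appends $T$ copies of $(T^{-1/2}v_l,1)$ and asks for the prediction at $v_l$.

**Step 3: The posterior.** All matrices $A_{k,t}$ are bounded. By (1), $\alpha_k\propto\exp(TF_k/2+O(1))$, where $TF_k$ is the sum of the quadratic forms of the two segments.

For $T\le k\le k_{M+1}$, the Sherman–Morrison formula gives
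$$F_k=o+h(v_l^\top\Gamma v_l),$$
and hypothesis $k$ predicts $\sqrt T\,h(v_l^\top\Gamma v_l)$. Here $(o,\Gamma)=(o_j,\Gamma_j)$ at $k=k_j$. Between consecutive $k_j$, first $o$ decreases and then $\Gamma$ increases. During these two parts, $F_k$ is at most its value at the left and right endpoint, respectively.

We have $F_{k_0}=7/10$ and $F_{k_{M+1}}=6/10$. Since $h'\ge1/4$ on $[0,1]$, (6) gives $F_{k_j}\le7/10-1/(16n)$ for $1\le j\le M$, with one exception. If $j=l$ and $\sigma_l=1$, then $F_{k_l}\ge7/10+1/(16n)$.

A split at fraction $\lambda$ of Alice's opening run, or of Bob's run, has respectively
$$F_k=\frac{\lambda^2}{1+\lambda}+\frac{(1-\lambda)^2}{10-\lambda}+\frac15\le\frac7{10},\qquad F_k=\frac1{10}+\frac{\lambda^2}{4+\lambda}+\frac{(1-\lambda)^2}{2-\lambda}\le\frac6{10}.$$
Both inequalities follow from convexity in $\lambda$.

Call $k$ *early* if it precedes the first nonzero covariate in $\mathbb R^{d-1}$. Early hypotheses have $F_k\le7/10$ and predict $\sqrt T/5$. Since $T/(32n)\ge2\log N$, there are two cases.

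- If $\sigma_l=-1$, the early hypotheses carry posterior mass $1-O(1/N)$.
- If $\sigma_l=1$, the hypotheses with $F_k>7/10$ carry mass $1-O(1/N)$. They have $o\le o_1\le7/10-1/3$, so they predict more than $\sqrt T/3$.

The two BMA predictions differ by at least $(1/15-o(1))\sqrt N$. Accuracy $\sqrt N/40$ therefore reveals $\sigma_l$, and the INDEX bound gives $S=\Omega(M)$. ∎

### A.4 Proof of Theorem 2: Upper Bound

**Proposition 8.** *For $X=\{(w,\|w\|^2):w\in\mathbb R^d,\ \|w\|\le1\}$ and $n\ge2$, we have $\tau(X,n)=O(n^{1-2^{-d}}\log n\log N)$.*

*Proof.* Put $D=d+1$ and $Q=\{(w,z):\|w\|^2\le z\le2\}$. Call $z-\|w\|^2$ the *depth* of $(w,z)$. Define $E_k$ as in Lemma 4, and ignore indices with no active point on $X$.

**Step 1: Centers on few paraboloids.** The set $E_k$ contains a ball of radius $\Omega(1/n)$, so its John center has depth $t_0=\Omega(1/n)$. Parametrize the line from an active point on $X$, at $\lambda=0$, to this center, at $\lambda=1$. The depth along it is $\lambda t_0+\lambda(1-\lambda)\Delta$ for some $\Delta\ge0$. The point $\lambda=1+1/D$ lies in $E_k$, so $\Delta\le Dt_0$. The power of two $t\in(t_0/2,t_0]$ is therefore attained at a point $u_k$ with $1/(2D+2)\le\lambda\le1$.

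Let $\|\cdot\|_k$ be the norm with unit ball $\lambda\mathcal B$, where $\mathcal B$ is the centered John ellipsoid. Then $E_k$ contains the unit ball about $u_k$ and lies in a ball of radius $O(1)$. So all points with $\|u-u_k\|_k\le1/2$ are central. Moving a fraction $1/(1+\phi_k(u))$ of the way from the active point to $u\in Q$ stays in $E_k$. Hence
$$\|u-u_k\|_k\le C(1+\phi_k(u))\qquad(u\in Q).\tag{7}$$
There are $O(\log n)$ values of $t$. Fix one, and write $\iota(w)=(w,\|w\|^2+t)$.

**Step 2: Slicing.** Put $s=n^{2^{-d}}$. For $0\le j\le d$, define $\rho_j=s^{2^j}$ and
$$\Omega_k^j=\Big\{w:\|\iota(w)-u_k\|_k\le\frac{j+1}{2d+2}\Big\}\subseteq[-2,2]^d.$$
Let $V_j$ be the largest measure of a projection of $\Omega_k^j$ onto $j$ coordinates, with $V_0=1$. For a small constant $c_0$, let $j$ be the first index below $d$ with $V_{j+1}<c_0V_j/\rho_j$. If there is none, let $j=d$. In either case $V_j\ge c_0^ds/\rho_j$. Let $J$ be a set of coordinates attaining $V_j$.

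A *fiber* is a plane on which the coordinates in $J$ are fixed. Call it *good* for $k$ if it meets $\Omega_k^j$, and its intersection with $\Omega_k^{j+1}$ projects to measure at most $2dc_0/\rho_j$ on each remaining coordinate. The second condition is void for $j=d$. By Fubini's theorem and Markov's inequality, the good fibers have measure at least $V_j/2$.

By a union bound, some $O((\rho_j/s)\log N)$ fibers include a good one for every index with the same $(t,J)$. Assign each index one good fiber. Group the indices by $t$, $J$, fiber and $\rho_j$-block. This gives $O((n/s)\log n\log N)$ groups. It remains to cover each group with $O(1)$ tiles.

**Step 3: Each group occupies two locations.** Write $\rho=\rho_j$. For each $k$ in the group, choose $w_k\in\Omega_k^j$ on the fiber. Since differences within a block are $\rho$-Lipschitz,
$$\phi_k(\iota(w_l))\le4+C\rho\|w_k-w_l\|.\tag{8}$$
We claim that no three of these points have all pairwise distances at least $1/\rho$. This is clear for $j=d$, so let $j<d$.

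Suppose there are three. Write them as $w_k,w_k+v,w_k+v'$, with $w_k$ opposite the longest side. We have
$$\iota(w_k+x)-\iota(w_k)=\Lambda x+\|x\|^2e_{d+1}$$
for a linear map $\Lambda$. Put $y=v/\|v\|^2$ and $y'=v'/\|v'\|^2$. By (7) and (8), $\|\Lambda y+e_{d+1}\|_k\le C\rho\|y\|$, and likewise for $y'$. Moreover,
$$\|y-y'\|=\frac{\|v-v'\|}{\|v\|\|v'\|}\ge\max\{\|y\|,\|y'\|\}.$$
A unit vector $\hat y$ parallel to $y-y'$ therefore has $\|\Lambda\hat y\|_k\le2C\rho$. Choose its sign so that $\langle y,\hat y\rangle\ge0$. Every point $z$ of the ray $y+\mathbb R_+\hat y$ then satisfies $\|\Lambda z+e_{d+1}\|_k\le3C\rho\|z\|$.

The inversion $x=z/\|z\|^2$ maps this ray to an arc from $v$ to $0$, parallel to the fiber, on which
$$\|\iota(w_k+x)-\iota(w_k)\|_k\le3C\rho\|x\|.$$
So the fiber meets $\Omega_k^{j+1}$ in a set containing an arc of diameter at least $c_1/\rho$, where $c_1$ is independent of $c_0$. For small $c_0$ this contradicts goodness, which proves the claim.

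Each group thus splits into two parts whose points $w_k$ have diameter at most $2/\rho$. By (8), Lemma 4(c) applies to each part, with central points $\iota(w_k)$. ∎

**The predictor.** Use the predictor of A.2, but group the list by $k\bmod d$ and compress on the box $\|w\|_\infty\le\log N$. Within a group, the logarithms of the terms differ by affine functions of $(w,\|w\|^2)$. After removing a common factor and rescaling the box into the unit ball, their variation is $O(W\log^2N)$. Lemma 5 and Proposition 8 leave $\tilde O(W^{1-2^{-d}})$ terms.

Errors on the box accumulate as in A.2. At any time, each term of $g_t$ or $\tilde g_t$, multiplied by the prior density, is proportional to a Gaussian with mean in $[-1,1]^d$ and covariance at most $I$. Relative to the mass of that term, its mass and first moment outside the box are $N^{-\omega(1)}$. The same error bound follows. The bound $\tilde O(R)$ is unchanged. ∎

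### A.5 Proof of Theorem 2: Lower Bound

We may assume that $R$ exceeds a large constant. We fix a small constant $\eta$ and then a much smaller constant $c_0$. The constants in Steps 1–3 do not depend on either.

For even $s$, put $H_i=s^{2^{i-1}}$, $M_0=1$ and $M_i=H_1\cdots H_i=H_i^2/s$. Let $M=M_d$ and $n=sM=H_d^2$. Take $s$ maximal subject to $M\le c_0R$ and $n\le c_0N/\log N$. Then
$$M\asymp\min\{R,(N/\log N)^{1-2^{-d}}\}.$$
Choose a multiple $T$ of $10Mp$ in $[N/(4d),N/(2d)]$.

**Step 1: Addresses.** Write $0\le j<M$ as $j=\sum_{i=1}^dj_iM_{i-1}$, with digits $0\le j_i<H_i$. Call $j$ *coding* if every digit $j_i$ is even and below $H_i/2$. At least $M/4^d$ indices are coding, and $M-1$ is not. Alice holds a sign $\sigma_j$ for each coding index and sets $\sigma_j=-1$ for the others.

For $1\le i<d$, define
$$g_{j,i}=\tfrac1d\operatorname{dist}(j/M_i,\mathbb Z),\qquad \kappa_i=\eta H_i^2/n,\qquad \zeta_{j,i}=\kappa_ig_{j,i}.$$
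Then $\|g_j\|\le1/4$, $\kappa_i\le\eta/\sqrt n$ and $\|\zeta_{j+1}-\zeta_j\|=O(\eta/M)$. Distinct coding indices differ by at least two in some digit, so they satisfy
$$\eta\Big(\frac{j-l}M\Big)^2+\sum_{i<d}\kappa_i(g_{j,i}-g_{l,i})^2\ge\frac{\eta}{d^2n}.\tag{9}$$

**Step 2: Alice's path.** Put $\gamma=\eta^2/n$ and $t_j=3/10+j/(10M)$. Let $\xi_j\in[1,2]$ solve
$$1/t_j=1+\xi_j^2-\eta\xi_j^3+\|\zeta_j\|^2+\langle g_j,\zeta_j\rangle-\sigma_j\gamma.\tag{10}$$
The last three terms change by $O(\eta/M)$ from one index to the next. Hence $\xi_j-\xi_{j+1}\asymp1/M$. Put $t_*=1/10$, and let $\xi_*=3+O(\eta)$ solve $10=1+\xi_*^2-\eta\xi_*^3$.

Let $S(t)\in\mathbb R^d$ be the polygonal path with vertices
$$S(0)=0,\qquad S(t_*)=t_*(\xi_*,0),\qquad S(t_j)=t_j(\xi_j,\zeta_j).$$
Its last vertex does not depend on Alice's signs.

**Step 3: Bob's continuation.** Bob holds a coding index $l$. Let $\bar\xi$ solve (10) for $j=l$ with the sign $-1$. He can compute it, and $|\bar\xi-\xi_l|=O(\gamma)$. For $z=(\xi,\zeta)\in\mathbb R\times\mathbb R^{d-1}$, define
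$$\begin{aligned}F(z,r)={}&r-1-\|z\|^2+\eta\big[\xi^3+(\xi-\bar\xi)^2(\omega-\xi)+(\omega+2\bar\xi)\|\zeta\|^2\big]\\&-2\langle g_l,\zeta\rangle+\langle g_l,\zeta_l\rangle.\end{aligned}$$
Here $\omega\in[\xi_*-1/16,\xi_*]$ is chosen so that $F((\xi_*,0),10)=0$. The cubic terms cancel, and completing the square gives $F=r-r_e-\lambda\|z-u\|^2$, where
$$\lambda=1+O(\eta),\qquad u=(0,-g_l)+O(\eta),\qquad r_e=1-\|g_l\|^2+O(\eta).$$
Bob extends the path linearly to $S(t_e)=t_eu$ at time $t_e=1/r_e$. This time is within $O(\eta)$ of $[1,16/15]$. The whole path has speed at most some constant $1/\beta$.

With $z=S(t)/t$ and $r=1/t$, direct expansion gives
$$\Xi(t):=\frac{\|S(t)\|^2}{t}+\frac{\|S(t_e)-S(t)\|^2}{t_e-t}-t_e\|u\|^2=\frac{\|z-u\|^2}{r-r_e}=\frac1\lambda\Big(1-\frac{F(z,r)}{r-r_e}\Big).$$
By (10), the value of $F$ at vertex $j$ is
$$-\sigma_j\gamma+\eta(\xi_j-\bar\xi)^2(\omega-\xi_j)+\sum_{i<d}\kappa_i(g_{j,i}-g_{l,i})^2+O(\eta\gamma).$$
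For $j=l$ this is $-\sigma_l\gamma+O(\eta\gamma)$. For every other $j$ it is at least $\gamma/2$. This follows from (9) if $j$ is coding, and from $\sigma_j=-1$ otherwise.

Put $t^\circ=t_l$ if $\sigma_l=1$, and $t^\circ=t_*$ otherwise. The function $\Xi$ vanishes at both ends of the path, and $r-r_e\asymp1$ at the other vertices. So $\Xi(t^\circ)$ exceeds the value at every other vertex by $\Omega(\gamma)$. The first expression for $\Xi$ is convex along each edge, which gives
$$\Xi(t)\le\Xi(t^\circ)-c\gamma|t-t^\circ|\qquad(0\le t\le t_e).\tag{11}$$

**Step 4: Decoding.** In the $m$th cycle of covariates, use as labels the coordinates of
$$\beta T\big(S(m/T)-S((m-1)/T)\big).$$
They are bounded by one. Alice supplies the first $Tt_{M-1}$ cycles and sends the state. Bob continues through cycle $\lfloor Tt_e\rfloor$ and reads the next prediction, whose covariate is $e_1$.

The map $(m,b)\mapsto b^2/m$ is Lipschitz on the cone $|b|\le m$. Incomplete cycles and the prior therefore change the quadratic forms in (1) by $O(1)$. Thus
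$$\alpha_k\propto\exp\Big(\tfrac12\beta^2T\,\Xi\big(k/(dT)\big)+O(\log N)\Big).$$
The time $dTt^\circ$ is a multiple of $p$, so it is a candidate. By (11) and the choice of $c_0$, posterior mass $1-O(1/N)$ lies on $|k/(dT)-t^\circ|\le\eta$. Every hypothesis predicts a value in $[-1,1]$.

The first coordinate of $S(t_e)$ is $O(\eta)$, and that of $S(t^\circ)$ is $\sqrt{t^\circ(1-t^\circ)}+O(\eta)$. The BMA prediction therefore satisfies
$$-\frac{\hat y}{\beta}=\frac{\sqrt{t^\circ(1-t^\circ)}}{t_e-t^\circ}+O(\eta)+o(1).$$
This is below $0.35$ if $\sigma_l=-1$ and above $0.55$ if $\sigma_l=1$. Accuracy $\epsilon_d=\beta/20$ reveals $\sigma_l$, so by the INDEX bound the state has $\Omega(M)$ bits. ∎

### A.6 Proof of Corollary 3

The candidate set of a message is its preimage. Under any code, some message has $\Omega(N2^{-B})$ candidates in the middle third. Under the interval code, every message has $O(N2^{-B})$ candidates. Theorem 1 gives the first claim.

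Under the phase code, every message has $O(N2^{-B})$ candidates, and the candidates of message zero are the multiples of $2^B$. Under the interval code, $W=O(N2^{-B})$. Theorem 2 gives the second claim. ∎
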